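\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\stackelsat}{\textrm{STACKELSAT}\xspace}
\newcommand{\stackelopt}{\textrm{STACKELMIN}\xspace}
\newcommand{\stackelrand}{\textrm{STACKELRAND}\xspace}
\newcommand{\vars}{\mathit{vars}}

\title{On Stackelberg Planning with Bounded Treewidth:\\ Tractable Fragments and the Price of Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Stackelberg planning, a leader modifies a planning task to make a follower's goal as expensive as possible. The known tractable fragments forbid preconditions altogether. We obtain much larger ones by restricting how facts interact. Suppose that the interaction graph has bounded treewidth and that optimal plans change each fact a bounded number of times. Then the whole Pareto frontier is computable in polynomial time for unary follower costs, and there is a fixed-parameter approximation scheme for binary costs. Under the Exponential Time Hypothesis, the degree of the polynomial has the optimal form of dependence on the treewidth. Without the bound on changes, the problem is NP-hard even on polytrees for which classical optimal planning is polynomial. We then let the leader randomize and hide the outcome from the follower. The same fragment becomes EXP-complete, already for some constant treewidth, one change per fact, and constant action costs. This holds even if only polynomially many bits of the optimal value are required.
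\end{abstract}

\section{Introduction}

Stackelberg planning \citep{speicher} models a defender, the \emph{leader}, who acts first in a classical planning task in order to obstruct an attacker, the \emph{follower}. \citet{behnke} asked where this model lies between classical planning and general two-player games, and which of its fragments are tractable and could therefore support heuristics. They showed that it is PSPACE-complete in general. Their search for tractable fragments followed the syntactic restrictions of \citet{bylander}, and the only polynomial cases it produced have no preconditions.

We turn to the structure of a task. Two parameters are known to govern factored classical planning \citep{brafman}: the treewidth $w$ of the graph of interactions between facts, and the number $\delta$ of times a fact has to change. We show that bounding both makes optimal Stackelberg planning with unary follower costs polynomial. This covers, for example, a delete-free attacker facing a defender who only removes facts, on networks of bounded treewidth. We also determine what the leader adds to the running time. For fixed $\delta$, the treewidth moves from a multiplicative factor into an exponent of $2^{\Theta(w\log w)}$, which is unavoidable under the Exponential Time Hypothesis (ETH).

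Our main result concerns leaders who randomize, as defenders do in the security games that inspired Stackelberg planning. On the fragment just described, hidden randomization raises the complexity from P to EXP, the complexity of unrestricted non-deterministic planning \citep{littman}. No complexity assumption is thus needed to conclude that bounded treewidth cannot make this problem polynomial. The proof shows that upper bounds on probabilities can force a long string to be copied across a separator of constant size. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Restriction & Problem & Complexity & Theorem\\
\midrule
width $w$, fixed $\delta$ & \stackelsat & $f(w)\,n^{O(1)}$ & \ref{thm:dp}\\
width $w$, fixed $\delta$, unary costs & \stackelopt & $n^{2^{\Theta(w\log w)}}$ (under ETH) & \ref{thm:dp}, \ref{thm:eth}\\
width $w$, fixed $\delta$ & approximate \stackelopt & $f(w,\varepsilon)\,n^{O(1)}$ & \ref{thm:apx}\\
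polytree, in-degree $2$, unary costs & \stackelopt & NP-hard & \ref{thm:poly}\\
some constant width, $\delta=1$, constant costs & \stackelrand & EXP-complete & \ref{thm:exp}\\
\bottomrule
\end{tabular}
\caption{Summary of results. Here $n$ is the size of the task and $\delta$ its change bound.}
\label{tab}
\end{table}

\section{Background}

\paragraph{Classical Planning}
A STRIPS task consists of facts $V$, actions $A$, an initial state $I\subseteq V$, and a goal $G\subseteq V$. An action $a$ has a conjunction of literals as its precondition, add and delete effects, and a cost $c(a)\in\mathbb N_0$. We write $\vars(a)$ for the facts that it mentions. A plan for a state $s$ is an action sequence that is applicable in $s$ and ends in a superset of $G$. The \emph{causal graph} has an arc from $u$ to $v\neq u$ if some action mentions $u$ and has an effect on $v$.

\paragraph{Stackelberg Planning}
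A Stackelberg task $\Pi=\langle V,A^L,A^F,I,G^F\rangle$ has one action set per player. A \emph{leader plan} $\pi^L$ is a sequence over $A^L$ that is applicable in $I$. Its \emph{follower cost} $c^F(\pi^L)$ is the least cost of reaching $G^F$ with $A^F$ from the resulting state, or $\infty$ if that is impossible. \stackelsat asks for a leader plan with $c^F(\pi^L)=\infty$. \stackelopt asks, given $B^L$ and $B^F$, for one with $c(\pi^L)\le B^L$ and $c^F(\pi^L)\ge B^F$. The \emph{Pareto frontier} consists of the pairs $\langle c(\pi^L),c^F(\pi^L)\rangle$ that are undominated from the leader's point of view.

\paragraph{Structural Parameters}
The \emph{interaction graph} of $\Pi$ joins two facts if an action of either player mentions both. The \emph{width} of $\Pi$ is the treewidth of this graph.

\begin{definition}[Change Bound]
$\Pi$ has change bound $\delta$ if the following holds for every state $s$ that the leader can reach. Some cheapest leader plan ending in $s$ changes each fact at most $\delta$ times. So does some optimal follower plan for $s$, if the follower has a plan at all.
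\end{definition}

Our algorithms receive a valid $\delta$ as input, and it can often be read off the task. If neither player can both add and delete the same fact, then $\delta=1$ is valid. If every fact has at most $r$ descendants in the causal graph, counting itself, then $\delta=2^r$ is valid. Indeed, whenever the joint value of these descendants repeats, the actions affecting them in between can be removed.

\section{Deterministic Leaders}

\subsection{Tractable Fragments}

We first describe plans in a way that can be checked locally. A \emph{timeline} on $X\subseteq V$ assigns to each fact of $X$ at most $\delta$ real numbers, the times of its \emph{changes}. Together with a start state, it fixes the values of $X$ at all times. An \emph{occurrence} is a pair $(a,\tau)$ with $\vars(a)\subseteq X$ such that
\begin{itemize}
\item $a$ is applicable just before time $\tau$ and changes at least one fact there, and
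\item the facts that $a$ changes are exactly the facts of $\vars(a)$ that change at $\tau$.
\end{itemize}
The occurrence \emph{explains} these changes and costs $c(a)$.

\begin{lemma}\label{lem:timeline}
For states $s,s'$, the following have the same minimum cost:
(i) action sequences from $s$ to $s'$ that change each fact at most $\delta$ times, and
(ii) timelines on $V$ from $s$ to $s'$ together with occurrences that explain each change exactly once.
\end{lemma}
\begin{proof}
Given (i), remove the actions that change nothing and use positions as times. Given (ii), execute the occurrences in order of time. If $(a,\tau)$ and $(b,\tau)$ are simultaneous, then $b$ changes no fact of $\vars(a)$, as that change would be explained twice. Ties can therefore be broken arbitrarily.
\end{proof}

\begin{theorem}\label{thm:dp}
Let $\Pi$ have width at most $w\ge2$, change bound $\delta\ge1$, and follower action costs at most $C\ge1$. For some $\kappa=2^{O(w\delta\log(w\delta))}$:
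\begin{enumerate}
\item The Pareto frontier can be computed, and \stackelopt decided, in time $(C|\Pi|)^{\kappa}$.
\item \stackelsat can be decided, and a cheapest solution found, in time $2^{\kappa}|\Pi|^{O(1)}$.
\end{enumerate}
Leader costs may be encoded in binary.
\end{theorem}
\begin{proof}
Compute a rooted binary tree decomposition of width $O(w)$, polynomial size, and logarithmic depth, with an empty root bag \citep{bodlaender,hagerup}. Each set $\vars(a)$ is a clique, so we can assign each action to one node whose bag contains it. Let $X_t$ be the bag of node $t$, and $V_t$ the union of the bags in its subtree.

A \emph{signature} at $t$ is a timeline on $X_t$, up to order-preserving maps of time, in which some changes are \emph{marked}. There are at most $\kappa_0=2^{O(w\delta\log(w\delta))}$ signatures. A \emph{partial solution} of a player with signature $\sigma$ is a timeline on $V_t$ that restricts to $\sigma$, together with occurrences of that player's actions assigned to the subtree. These must explain each marked change and each change of $V_t\setminus X_t$ exactly once, and no other change.

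\emph{The follower.} For a state $s$ on $V_t$, let $F_t(s,\sigma)$ be the least cost of a partial follower solution with signature $\sigma$ that starts in $s$ and ends with all goal facts of $V_t\setminus X_t$ true. If $t$ has children $t_1,t_2$, then
\begin{equation}\label{eq:rec}
F_t(s,\sigma)=\min_{\sigma_1,\sigma_2,O}\ F_{t_1}(s,\sigma_1)+F_{t_2}(s,\sigma_2)+c(O),
\end{equation}
where terms for missing children are omitted. The minimum is subject to three conditions:
\begin{itemize}
\item $\sigma_i$ and $\sigma$ induce the same timeline on $X_t\cap X_{t_i}$.
\item In $\sigma_i$, all changes of $X_{t_i}\setminus X_t$ are marked, and the goal facts in this set end up true.
\item $O$ is a set of occurrences in $\sigma$ of actions assigned to $t$. The marked changes of $\sigma$ are the disjoint union of those explained by $O$ and those on $X_t$ marked in $\sigma_1$ and in $\sigma_2$.
\end{itemize}
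Restricting a partial solution to the two subtrees proves ``$\ge$''. For ``$\le$'', map the times of each child's solution monotonically so that they match $\sigma$ on the shared facts, and take the union. Occurrences remain valid, because each depends only on the timeline of its own facts.

Fix an integer $B\ge1$. The \emph{profile} of $s$ at $t$ is the vector $(\min\{F_t(s,\sigma),B\})_\sigma$. By \eqref{eq:rec}, it is determined by the profiles at the children and the values of $s$ on the three bags.

\emph{The leader.} For a signature $\rho$ and a profile $\varphi$, let $L_t(\rho,\varphi)$ be the least cost of a partial leader solution with signature $\rho$ that starts in $I$ and ends in a state with profile $\varphi$. Leader solutions decompose as in \eqref{eq:rec}, without the goal condition. Moreover, $\rho$ determines the end state on $X_t$. We can thus compute $L_t$ by trying all $\rho$, all $O$, and all compatible pairs of entries of $L_{t_1}$ and $L_{t_2}$, and evaluating $\varphi$ by \eqref{eq:rec}. For $O$, it suffices to consider one cheapest occurrence per set of explained changes. Each table has at most $\kappa_0(B+1)^{\kappa_0}$ entries.

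By Lemma~\ref{lem:timeline} and the change bound, the root table gives the cheapest leader plan for each follower cost, capped at $B$. Choosing $B=\delta|V|C+1$, which exceeds every finite follower cost, proves the first claim. For the second, set all follower costs to $0$ and choose $B=1$.
\end{proof}

Rounding the profiles removes the parameters from the exponent.

\begin{theorem}\label{thm:apx}
Let $\Pi$ have width $w$, change bound $\delta$, and binary costs, and let $0<\varepsilon<1$. If some leader plan of cost at most $B^L$ has follower cost at least $B^F$, then one of cost at most $B^L$ and follower cost at least $(1-\varepsilon)B^F$ can be found in time $f(w,\delta,\varepsilon)$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
Assume $B=B^F>0$. Let the decomposition have $N$ nodes and $h=O(\log|\Pi|)$ levels, and put $\eta=\varepsilon/(2h)$. Consider the grid of numbers $B(1+\eta)^{-i}$, $i\ge0$, down to the first one $\mu\le\varepsilon B/(2N)$. Run the above algorithm, but round every profile entry up to the grid as soon as it is computed.

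A rounded entry is at least the true capped entry. By induction on the tree, it is at most $(1+\eta)^{h_t}(F_t+N_t\mu)$, where the subtree of $t$ has $h_t$ levels and $N_t$ nodes. Return the cheapest leader plan whose rounded root entry is $B$. Its cost is at most $B^L$, and its follower cost is at least $(1+\eta)^{-h}B-N\mu\ge(1-\varepsilon)B$. The grid has $(\varepsilon^{-1}\log|\Pi|)^{O(1)}$ points, so there are at most $f(w,\delta,\varepsilon)|\Pi|$ rounded profiles.
\end{proof}

The algorithm does not use $B^L$. The cost of the plan it returns is therefore an admissible estimate of what the leader must pay to enforce $B^F$.

\subsection{Limits of Tractability}

For fixed $\delta$, the exponent in Theorem~\ref{thm:dp} is $2^{O(w\log w)}$. This cannot be improved.

\begin{theorem}\label{thm:eth}
Under ETH, no algorithm decides \stackelopt in time $f(w)\,|\Pi|^{2^{o(w\log w)}}$ for a computable $f$. This holds for unit costs, one effect per action, and change bound $1$.
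\end{theorem}
\begin{proof}
Under ETH, bin packing with $k$ bins and unary sizes has no algorithm with running time $f(k)N^{o(k/\log k)}$, where $N$ is the input size \citep{jansen}. Let $B$ be the bin capacity, and let $m\ge2$ be least with $m!\ge k$. By adding items of sizes $B$ and $1$, we may assume that there are $m!$ bins and that the sizes $s_1,\dots,s_n$ sum to $m!\,B$.

The goal facts are $h_1,\dots,h_m$ and $g_1,\dots,g_n$, all initially false. For each item $i$ and all distinct $a,b\le m$, a fact $x_{i,a,b}$ is initially true. The leader can delete $x_{i,a,b}$ under the precondition $x_{i,b,a}$. The follower can add any $h_a$. It can add $g_i$ under any precondition $h_a\land\neg h_b\land x_{i,a,b}$, or through a private chain of $s_i+1$ actions. Without the facts $h_a$, the interaction graph has treewidth $2$, so $w\le m+2$.

Say that item $i$ \emph{matches} an ordering of $1,\dots,m$ if $x_{i,a,b}$ is false whenever $a$ precedes $b$. Each item matches at most one ordering, and with $B^L=n\binom m2$ the leader can choose that ordering freely. If the follower adds the $h_a$ in a given order, its least cost is $m+n$ plus the total size of the matching items. The leader can thus enforce $B^F=m+n+B$ iff all $m!$ bins can be filled exactly. As $2^{o(w\log w)}=k^{o(1)}$, the claim follows.
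\end{proof}

Classical optimal planning is polynomial, with no bound on changes, if the causal graph is a polytree of bounded in-degree \citep{katz}. That fragment does not carry over.

\begin{theorem}\label{thm:poly}
\stackelopt with unary costs is NP-hard for tasks whose causal graph is a polytree of in-degree at most $2$.
\end{theorem}
\begin{proof}
We reduce from set cover, with sets $A_1,\dots,A_m\subseteq\{1,\dots,k\}$ and budget $b\le m$. We use negative goals, which can be removed by inverting facts. Facts are initially false unless stated otherwise. A fact $v$ \emph{follows} $u$ if the follower can, at no cost, add $v$ when $u$ holds and delete $v$ when $u$ does not. If these are its only actions, $v$ changes at most as often as $u$.

The follower can add or delete a fact $r$ at cost $2m-b$. One goal fact can be added at no cost under the precondition $r$, so $r$ changes at least once.

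For $A\subseteq\{1,\dots,k\}$, an \emph{$A$-branch} has a fact $d$ that follows $r$. For each $1\le t\le k$ it has a fresh chain $c_1,\dots,c_t$, where $c_1$ follows $d$ and $c_{i+1}$ follows $c_i$. The goal requires $c_t$ to be true and the values along the chain to alternate. Hence $c_1$ must change at least $t$ times, and $t$ changes suffice. The chain also has a fact $u$ that the follower can add at cost $1+[t\in A]-[t-1\in A]$. Once $u$ holds, $c_1$ can be changed freely. If $d$ changes $j\le k$ times, then exactly the chains with $t>j$ need their fact $u$. The branch thus saves $j+[j\in A]$ compared with buying all of them.

For each $i$, create a branch for the complement of $A_i$, and an $A_i$-branch in which the actions on $d$ also require an initially true fact $x_i$. The leader can delete $x_i$ at cost $1$, and $B^L=b$. The causal graph is as claimed.

Deletions never help the follower, so let the leader delete $x_i$ for a set $D$ of exactly $b$ indices. Let $Z$ be the total cost of all facts $u$. Changing $r$ more than $k$ times is useless. With $1\le j\le k$ changes, the follower's least cost is
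\[
Z+(2m-b)j-m(2j+1)+\sum_{i\in D}\bigl(j+[j\in A_i]\bigr)=Z-m+|\{i\in D: j\in A_i\}|.
\]
The leader enforces $B^F=Z-m+1$ iff $D$ is a cover.
\end{proof}

\section{Randomized Leaders}

Now let the leader commit to a distribution over plans. The follower knows the distribution but not the outcome, and is caught if its plan fails.

\begin{definition}[\stackelrand]
Given are $\Pi$, bounds $B^L,B^F$, and a penalty $P$. The leader chooses a distribution over leader plans, each of cost at most $B^L$. The follower then chooses one action sequence $\pi$. It pays $\min\{c(\pi),P\}$ if $\pi$ is a plan for the realized state, and $P$ otherwise. The \emph{value} is the largest expected payment that the leader can enforce. \stackelrand asks whether the value is at least $B^F$.
\end{definition}

For $P\ge B^F$ and distributions concentrated on one plan, this is \stackelopt.

\begin{theorem}\label{thm:exp}
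\stackelrand is EXP-complete. There is a constant $w_0$ such that it is EXP-hard even to approximate the value within $2^{-|\Pi|}$ for tasks of width at most $w_0$ and change bound $1$, whose action costs and penalty are bounded by a constant. In these tasks the follower is delete-free, and each leader action has no precondition and deletes one fact.
\end{theorem}

The proof has two parts. We first encode any language in EXP as a system of probability bounds that has bounded treewidth. We then turn such a system into a game on a network.

\subsection{Systems of Probability Bounds}

Fix a set of Boolean variables. A \emph{layer} is a set of one or two literals. A \emph{constraint} is a nonempty sequence of layers with a bound $\theta\in[0,1]$. Its \emph{instances} are the conjunctions that take one literal from each layer. A distribution over assignments is \emph{$\varepsilon$-feasible} for a system of constraints if every instance has probability at most its bound plus $\varepsilon$. It is \emph{feasible} if it is $0$-feasible, and \emph{balanced} if each variable is true with probability $1/2$. The \emph{graph} of the system has a vertex for each variable and for each layer of each constraint. A layer is adjacent to its variables and to the next layer of its constraint.

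We can \emph{define} a variable as a function of constantly many others by giving bound $0$ to each wrong row of the truth table.

Our source of hardness is a one-round proof system with many provers. The verifier draws a random string $r$, sends queries $q=Q(r)$, one per prover, and receives answers $\alpha$. A strategy $p(\alpha\mid q)$ is \emph{no-signaling} if, for each prover, the joint distribution of the other provers' answers does not depend on that prover's query. \citet{krr} prove that every language in EXP has such a system with polynomially many provers, a polynomial-time verifier, and the following guarantees. Members are accepted with probability at least $3/4$ under some no-signaling strategy. Non-members are accepted with probability at most $1/4$ under every no-signaling strategy.

\begin{lemma}\label{lem:system}
For every language in EXP there are a polynomial $e$ and a polynomial-time map from words $\omega$ to systems with the following properties. All bounds are $0$ or $1/4$, and the treewidth is at most an absolute constant. If $\omega$ is in the language, there is a balanced feasible distribution. Otherwise there is no $2^{-e(|\omega|)}$-feasible distribution.
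\end{lemma}
\begin{proof}
When we analyze an $\varepsilon$-feasible distribution, \emph{negligible} means at most $2^{|\omega|^{O(1)}}\varepsilon$.

\emph{Step 1: a linear program.}
Take a circuit that tests whether $q=Q(r)$ and the verifier rejects $\alpha$. Let $x=(r,q,\alpha,\gamma)\in\{0,1\}^n$, where $\gamma$ has one bit per gate. Write down clauses of length at most three which say that $\gamma$ is the correct evaluation and has output $1$. Each rejected pair $(r,\alpha)$ corresponds to exactly one satisfying $x$. For a bit $j$ of a prover's query, let $S_j$ be that prover's answer bits. For a bit $j$ of $r$ or $\gamma$, let $S_j=\emptyset$. Consider these conditions on numbers $p(x)\ge0$:
\begin{enumerate}
\item[(a)] $\sum_\alpha p(x)=1$ for all $r,q,\gamma$.
\item[(b)] For each bit $j$ outside $\alpha$, the sum of $p$ over the coordinates $S_j$, with the other coordinates fixed, is unchanged when $j$ is flipped.
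\item[(c)] The sum of $p(x)$ over all satisfying $x$ is at most $2^{|r|}/4$.
\end{enumerate}
For a member $\omega$, a good strategy gives the solution $p(x)=p(\alpha\mid q)$.

Conversely, suppose that the conditions hold up to negligible errors. By (b), $p(x)$ is negligibly close to $p_0(\alpha\mid q)=p(0,q,\alpha,0)$. For a set $J$ of answer bits, let $\chi_J(\alpha)=\prod_{i\in J}(-1)^{\alpha_i}$ and $\hat p_J(q)=\sum_\alpha p_0(\alpha\mid q)\chi_J(\alpha)$. Obtain $q^J$ from $q$ by zeroing the queries of all provers with no bit in $J$. By (b), $\hat p_J(q^J)-\hat p_J(q)$ is negligible. By (a) and Fourier inversion,
\[
p_1(\alpha\mid q)=2^{-|\alpha|}\Bigl(1+\sum_{J\neq\emptyset}\hat p_J(q^J)\chi_J(\alpha)\Bigr)
\]
is then negligibly close to $p_0$. It sums to $1$. It satisfies the no-signaling equations exactly, since summing over a prover's answer cancels every term that depends on that prover's query. For a suitable negligible $\eta$, the function $(p_1+\eta)/(1+2^{|\alpha|}\eta)$ is also non-negative, and so is a no-signaling strategy. By (c), it is rejected with probability at most $1/4$ plus a negligible amount. If the errors are small enough, $\omega$ is therefore a member.

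\emph{Step 2: comparing numbers across a small separator.}
Arrange \emph{sites} on a line: one for each clause, one for (a), and one for each bit $j$ in (b). A \emph{register} consists of $n$ variables at one site, read as an integer below $N=2^n$. Let $T=N(N+1)/2$. A \emph{comparison} from a site to a neighboring site has registers $a,a'$ at the former and $b,b'$ at the latter. We call $a$ and $b$ its \emph{main} registers, and require:
\begin{enumerate}
\item[(i)] The events $a>a'$ and $b'>b$ have bound $0$.
\item[(ii)] Each value of $(a,a')$, of $(b',b)$, and of $(a,b)$ has bound $1/T$.
\end{enumerate}
The events in (i) are computed by defined variables. Requirement (ii) consists of three constraints, whose layers contain both literals of a variable. In the \emph{intended} distribution, $(a,b)$ is uniform over the $T$ pairs with $a\le b$, and $a'=b$ and $b'=a$.

We claim that $a>b$ has negligible probability in any $\varepsilon$-feasible distribution. Up to negligible errors, (i) and (ii) make $(a,a')$ and $(b',b)$ uniform over the $T$ allowed pairs. Hence $a$ and $b$ have their intended marginals. For each integer $0\le t\le N$,
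\[
\Pr[b<t\le a]=1-\Pr[a<t]-\Pr[b\ge t]+\Pr[a<t\le b].
\]
By (ii), the last term is at most $t(N-t)/T$ plus a negligible amount. In the intended distribution it equals $t(N-t)/T$ and the left side is $0$. So the left side is negligible, and summing over $t$ proves the claim.

Place one comparison in each direction between all neighboring sites. Let there be $m$ comparisons, put $\theta=T^{-m}$, and add one more constraint:
\begin{enumerate}
\item[(iii)] Each joint value of all main registers has bound $\theta$.
\end{enumerate}
Only $T^m$ joint values have $a\le b$ in all comparisons. Each of them therefore has probability $\theta$, up to a negligible error. Define a variable $g$ that is true iff, at every site, the main registers of that site agree with each other. If $g$ holds and no comparison has $a>b$, then neighboring sites bound each other's values, so all sites hold the same string $x$. Each $x$ arises in this way with probability $\theta$, again up to a negligible error.

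\emph{Step 3: imposing the linear program.}
Add a variable $y$. Each site reads $x$ from one of its own main registers. Define $y_j=y\oplus x_j$ at the site of $j$. Define $v$ to be true iff $g$ and $y$ hold and each clause holds at its site. Impose the following constraints:
\begin{itemize}
\item At the site of (a), for each value of the bits outside $\alpha$, its conjunction with $g\land y$ has bound $\theta$, and its conjunction with $g\land\neg y$ has bound $(2^{|\alpha|}-1)\theta$.
\item At the site of $j$, for each value of $y_j$ and of the bits outside $S_j\cup\{j\}$, its conjunction with $g$ has bound $2^{|S_j|}\theta$.
\item $v$ has bound $2^{|r|}\theta/4$.
\end{itemize}
Let $\theta p(x)$ be the probability that $y$ holds and all main registers equal $x$. Up to negligible errors, the first item states (a) and the third states (c). In the second item, the two values of $y_j$ give the probabilities $(2^{|S_j|}\pm\Delta)\theta$, where $\Delta$ is the difference of the two sums in (b). So it states (b). By Step 1, non-members have no $2^{-e_0(|\omega|)}$-feasible distribution, for some polynomial $e_0$. For a member, draw the comparisons independently as intended, and when $g$ holds, set $y$ with probability $p(x)$. This distribution is feasible.

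To bound the treewidth, split each site into $n$ \emph{cells}, one per bit position, and order all cells along the line. A cell holds at most eight register bits. The tests in (i), the equality tests, the clause tests, and the conjunctions behind $g$ and $v$ can all be computed by passing constantly many bits from each cell to the next. Their defining constraints thus involve two adjacent cells and possibly the global variables $g,y,v$. Of the remaining constraints, only constantly many span any given cell. List the layers of each constraint in cell order, with those on global variables first.

For each cell, form a bag containing the global variables, and the variables and layers of this cell and the preceding one. For each constraint spanning the cell, add its most recent layer and its layers on global variables. These bags have constant size and form a path decomposition. The constantly many constraints on global variables alone are added to the first bag.

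\emph{Step 4: removing large numbers.}
Round all bounds up to multiples of $2^{-e_0(|\omega|)-1}$, which at most halves the gap, and discard constraints with bound $1$. To make a variable \emph{fair}, we give both of its literals bound $1/2$. Add a global fair variable $s$.

Consider a constraint with bound $0<\beta<1$, and write $1-\beta=0.\tau_1\dots\tau_\ell$ in binary. Add fresh fair variables $f_1,\dots,f_\ell$. Define $E_0=\neg s$ and $E_i=E_{i-1}\land(f_i=\tau_i)$, and make each $f_i\oplus E_{i-1}$ fair. Since
\[
\Pr[f_i\oplus E_{i-1}]-\Pr[f_i]=\Pr[E_{i-1}\land\neg f_i]-\Pr[E_{i-1}\land f_i],
\]
the variable $f_i$ splits $E_{i-1}$ evenly. Hence $H=\bigvee_{i:\tau_i=1}(E_{i-1}\land\neg f_i)$ implies $\neg s$ and has probability $(1-\beta)/2$, up to a negligible error. Replace each literal $l$ of the constraint by a variable defined as $(s\land l)\lor H$, and replace the bound by $1/2$. The new constraint says that the old one holds conditioned on $s$. A feasible distribution extends to the new system by drawing $s$ and all $f_i$ uniformly and independently.

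We compute $H$ along a path attached to the first layer, and pass a copy of it from each layer to the next. The treewidth then stays bounded.

\emph{Step 5: balancing.}
Add a variable $z_0$, and let each old variable be the exclusive or of $z_0$ and a new variable. Replace each constraint by two constraints on the new variables, each with half the bound. One starts with the layer $\{\neg z_0\}$ and keeps all literals. The other starts with $\{z_0\}$ and negates them. A feasible distribution with an independent uniform $z_0$ gives a balanced feasible one. An $\varepsilon$-feasible distribution of the new system gives a $2\varepsilon$-feasible one of the old system. The treewidth grows by at most a constant factor.
\end{proof}

\subsection{From Probability Bounds to Networks}

A \emph{network game} \citep{tsai,jain} consists of a directed graph with sources, targets $t$ of value $u(t)$, and an integer $k$. The defender blocks a random set of at most $k$ edges. The attacker, knowing the distribution, picks a path from a source to a target $t$. It gains $u(t)$ unless the path is \emph{hit}, i.e., contains a blocked edge. The game's value is the least expected gain to which the defender can hold the attacker.

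\begin{lemma}\label{lem:net}
A system of size $n$ and treewidth $c$, with bounds $0$ and $1/4$, can be turned in polynomial time into an acyclic network game of treewidth $O(c+1)$, with target values from a fixed finite set of rationals, such that:
\begin{enumerate}
\item If there is a balanced feasible distribution, the value is at most $1$.
\item If the value is at most $1+\varepsilon$, there is an $n^{O(1)}\varepsilon$-feasible distribution.
\end{enumerate}
\end{lemma}
\begin{proof}
For each variable $z$, first add the constraint with layers $\{z\},\{\neg z\}$ and bound $0$, which every distribution satisfies.

\emph{Construction.}
The network has a hub $h$ and a family of \emph{chains}, which are paths that start in $h$ and are otherwise disjoint. Some vertices carry a \emph{demand} $d\in[0,1]$, and $h$ has demand $0$. The chains are as follows.
\begin{itemize}
\item One-edge \emph{rails} $S_1,\dots,S_M$ and $R_1,\dots,R_M$, with end demand $1/2$.
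\item A two-edge \emph{test} for the symbol $S$, for the symbol $R$, and for each literal. The middle vertex has demand $1/2$ for $S$ and $R$, and $1/4$ for a literal. The end has demand $1$.
\item A three-edge \emph{copy} $h\to u_1\to u_2\to u_3$ for each literal in each layer of each constraint, with demand $1/2$ at $u_3$.
\item A two-edge \emph{finisher} for each constraint. If the bound is $\theta$, the middle vertex has demand $(1-\theta)/2$ and the end has demand $1-\theta/2$.
\item A one-edge \emph{pad} for each copy and each finisher. If that chain has end demand $d$, the pad has end demand $1-d$.
\end{itemize}
Further edges, called \emph{links}, lead
\begin{itemize}
\item from the end of each $S_i$ and of each finisher to the middle of test $S$;
\item from the end of each $R_i$ to the middle of test $R$;
\item from the end of $R_1$ to the middle of each literal test and of each finisher;
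\item from $u_1$ of each copy to the middle of its literal's test;
\item for each constraint, from the end of $S_1$ to $u_2$ of each copy in the first layer, from $u_3$ of each copy to $u_2$ of each copy in the next layer, and from $u_3$ of each copy in the last layer to the middle of the finisher.
\end{itemize}
Let $J$ be the total number of tests, copies and finishers. Put $M=J+1$ and $k=M+J$. Then $k<2M$, the end demands sum to $k$, and the number of chains is some $C\le2k$. Add $K=4k$ sources, each with one \emph{entry edge} to $h$.

A vertex with demand $d$ is a target of value $1/(7/8-d/2)$. A defender strategy thus holds the attacker to $1$ iff every path to a vertex of demand $d$ is hit with probability at least $1/8+d/2$. We call this number the path's \emph{requirement}.

The graph is acyclic. To bound its treewidth, delete $h$, the ends of $S_1$ and $R_1$, and the middles of the tests $S$ and $R$. Apart from isolated vertices, the rest splits into groups of at most eight vertices: the two tests of each variable, and the copies of each layer, with the finisher joined to the last layer. Two groups are adjacent only if they are adjacent in the graph of the system.

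\emph{First claim.}
With probability $1/2$, block $k$ uniformly chosen entry edges. Each entry edge is then blocked with probability $1/8$. Otherwise proceed as follows. It suffices to show that, in this second case, each path from $h$ to a vertex of demand $d$ is hit with probability at least $d$.

Let $S$ and $R$ be complementary events of probability $1/2$. Independently draw an assignment from the balanced feasible distribution, and let $L_l$ be the event that $R$ and the literal $l$ hold. For each constraint, choose an event $\Theta\subseteq R$ of probability $\theta/2$. Block
\begin{itemize}
\item all $S_i$ on $S$, and all $R_i$ on $R$;
\item in each test, the first edge on the corresponding event $S$, $R$ or $L_l$, and the second edge otherwise;
\item in each copy of $l$, the first edge on $L_l$, the third edge on $R\setminus L_l$, and the pad on $S$;
\item in each finisher, the first edge on $R\setminus\Theta$, the second edge on $S$, and the pad on $\Theta$.
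\end{itemize}
Exactly $k$ edges are blocked, and all paths without links meet their demands. A path that enters a test by a link is hit whenever the test's event occurs, so it meets both demands of the test.

Any other path with a link starts with $S_1$, with $R_1$, or with a whole copy. It is thus hit with probability at least $1/2$, which suffices unless it ends at the end of a finisher. In that case it is hit on $S$ by the finisher's second edge. If it starts with $R_1$ or a copy, it is also hit on $R$. If it starts with $S_1$, it traverses the third edge of one copy per layer. It then escapes only if $R$ and the corresponding instance hold, which has probability at most $\theta/2$.

\emph{Second claim.}
Here \emph{negligible} means at most $n^{O(1)}\varepsilon$. Fix a strategy that holds the attacker to $1+\varepsilon$. It misses no requirement by more than $\varepsilon$.

Give weight $1$ to each path made of an entry edge and a whole chain, and weight $K-C\ge1$ to each path made of an entry edge alone. The weights sum to $K^2$, and the weighted requirements sum to $K^2/8+Kk/2=Kk$. An outcome that blocks $a$ entry edges and touches $b$ chains hits paths of total weight
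\[
aC+bK-ab+(K-C)a=K(a+b)-ab\le Kk .
\]
Call the outcome \emph{regular} if equality holds. It then consists either of $k$ entry edges, or of one edge from each of $k$ chains. The expected weight hit is at least $Kk-K^2\varepsilon$, and weights are integers. So irregular outcomes have probability at most $K^2\varepsilon$, and no weighted path exceeds its requirement by more than $K^2\varepsilon$.

In particular, the expected number of blocked entry edges is $k/2$, up to a negligible error. Both kinds of regular outcomes therefore have probability $1/2$, up to a negligible error. From now on, condition on the second kind. No link is blocked, and no chain is blocked twice. The following statements hold up to negligible errors and events of negligible probability. Every path from $h$ to a vertex of demand $d$ is hit with probability at least $d$, and every chain is hit with probability equal to its end demand.

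Define $S$, $R$ and $L_l$ as the events that the first edge of the respective test is blocked. They have probability at least $1/2$, $1/2$ and $1/4$. On its event, a test's second edge is open. As the end demand is $1$, every path to the middle of a test is hit on the test's event. We apply this repeatedly.
\begin{enumerate}
\item Each $S_i$ is blocked on $S$, and is blocked with probability only $1/2$. So it is blocked exactly on $S$. Likewise each $R_i$ is blocked exactly on $R$. Since $2M>k$, the events $S$ and $R$ are disjoint, and hence complementary.
\item The link from $R_1$ gives $L_l\subseteq R$. The link from a copy of $l$ shows that its first edge is blocked on $L_l$. So its third edge is open on $L_l$.
\item By the two demands of a finisher, its second edge is blocked with probability at most $1/2$. The path through $R_1$ and this edge to test $S$ shows that it is blocked on $S$. So it is open on $R$.
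\end{enumerate}
Now take an instance $l_1\land\dots\land l_r$ of a constraint with bound $\theta$. Consider the path through $S_1$, the third edges of the corresponding copies, and the finisher's second edge. By the three items it is not hit on $L_{l_1}\cap\dots\cap L_{l_r}$. This event therefore has probability at most $\theta/2$.

For the constraints added at the start, this says that $L_z$ and $L_{\neg z}$ are disjoint. Both lie in $R$ and have probability at least $1/4$, so they partition $R$. Condition on $R$ and let $z$ be true iff $L_z$ occurs. Every instance then has probability at most its bound plus a negligible amount.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\underline{Membership:} The states that the leader can reach within $B^L$ can be listed in exponential time. The states for which a given sequence is a follower plan, if any, are described by a conjunction of literals, namely the regression of the goal. A shortest-path computation over the $3^{|V|}$ conjunctions finds a cheapest sequence for each. It suffices to offer the follower these sequences and the option of paying $P$. This gives a matrix game of exponential size, which we solve by linear programming.

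\underline{Hardness:} Apply Lemmas~\ref{lem:system} and~\ref{lem:net} to an EXP-complete language. The network game has value at most $1$ for members, and at least $1+2^{-|\omega|^{O(1)}}$ for non-members. Let $\lambda$ be a common denominator of the possible target values, and put $P=\lambda\max_t u(t)$.

The task has facts $\mathit{at}_v$ for vertices, $\mathit{open}_e$ for edges, and the goal fact $\mathit{done}$. Initially all edges are open, and $\mathit{at}_v$ holds for the sources. The leader can delete any $\mathit{open}_e$ at cost $1$, and $B^L=k$. For $e=(v,v')$, the follower can add $\mathit{at}_{v'}$ at cost $0$ under the precondition $\mathit{at}_v\land\mathit{open}_e$. For a target $t$, it can add $\mathit{done}$ at cost $P-\lambda u(t)$ under the precondition $\mathit{at}_t$. The width is constant and the change bound is $1$.

Every follower plan contains the actions of a path from a source to a target $t$ and the final action for $t$. Additional actions can neither lower its cost nor raise its chance of success. The value of the task is therefore $P$ minus $\lambda$ times the value of the network game, and we set $B^F=P-\lambda$. Adding unused facts makes the gap larger than $2\cdot2^{-|\Pi|}$.
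\end{proof}

Unless $\textrm{PSPACE}=\textrm{EXP}$, there is thus no polynomial compilation of \stackelrand into classical or deterministic Stackelberg planning. This obstacle disappears at low precision, by the sampling argument of \citet{lipton}.

\begin{proposition}
For arbitrary tasks and $1/\varepsilon$ given in unary, one can distinguish in polynomial space between value at least $B^F$ and value at most $B^F-\varepsilon P$.
\end{proposition}
\begin{proof}
The matrix game above has at most $3^{|V|}+1$ follower strategies, with payments in $[0,P]$. If the value is at least $B^F$, Hoeffding's inequality and a union bound give a multiset of $O(|V|/\varepsilon^2)$ states, each reachable within $B^L$, whose uniform distribution enforces more than $B^F-\varepsilon P$. Enumerate all such multisets and all conjunctions. Both the reachability of a state within $B^L$ and the least regression cost of a conjunction can be computed in polynomial space.
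\end{proof}

\section{Related Work}

\citet{behnke} is the starting point of this work, and the way the leader selects values in Theorem~\ref{thm:eth} follows their reductions. The two parameters come from factored planning \citep{brafman}, and recurrence \eqref{eq:rec} on its own is an algorithm of that kind. Storing a vector of the opponent's costs at each separator is also a known technique; \citet{dvorak} use it for length-bounded cuts. The rounding in Theorem~\ref{thm:apx} follows \citet{lampis}. \citet{gruene} prove $\Sigma_2^{\mathrm P}$-completeness for many deterministic interdiction problems without structural restrictions.

Network games with a single target are polynomial \citep{washburn}. The version with several targets is due to \citet{tsai}, and \citet{jain} show that its best-response problems are NP-hard. \citet{cerny} prove NP-hardness of computing equilibria in related games on layered graphs. Lemmas~\ref{lem:system} and~\ref{lem:net} give EXP-hardness for network games on acyclic graphs of bounded treewidth.

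Zero-sum games whose payoffs are given by arbitrary circuits are EXP-complete \citep{feigenbaum}, and their approximation is studied by \citet{fortnow}. In our games the payoff depends only on the target and on whether a path meets a set of edges. No-signaling proofs were used to obtain hardness for linear programming by \citet{regev}. The comparison gadget rests on the fact that a staircase matrix is determined by its row and column sums \citep{ryser}.

\section{Conclusion}

Bounded treewidth together with a bound on changes makes deterministic Stackelberg planning polynomial for unary follower costs, and efficiently approximable for binary costs. The resulting algorithms yield admissible estimates of the leader's cost. A leader who randomizes in secret makes the same fragment EXP-complete. We have not optimized the constant $w_0$, and the hardness proof uses directed networks. The least width at which randomization becomes hard, and the complexity of undirected network games, are not determined here.

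\end{document}
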